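# Global Dynamics of SA-IGA: Convergence and Limit Cycles in Symmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning agent in a social dilemma has to weigh its own payoff against that of the group. The SA-IGA algorithm of Zhang et al. does so with an adaptive social attitude. Its main theorem lists equilibrium points in symmetric 2×2 games and discusses their local stability. We determine the global dynamics. Outside one explicit parameter set of codimension two, every trajectory converges to an equilibrium or a periodic orbit, and the average payoffs converge. We give a necessary and sufficient condition for all trajectories to reach equilibrium. When actions are strategic substitutes, the limit cycle is uniquely determined by the limiting mean attitude. When they are strict complements, convergence always holds, and we prove this for a class of games with any number of players and actions. In the standard prisoner's dilemma, at least 60% of all initial states lead to a limit cycle, whatever the learning rates.

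**Keywords:** Multiagent Learning · Gradient Ascent · Social Welfare · Limit Cycles

## 1 Introduction

Agents that learn at the same time change each other's environment, so a basic question about a multiagent learning rule is whether it settles down. For infinitesimal gradient ascent (IGA) in 2×2 games, Singh, Kearns and Mansour [1] gave a global answer: the strategies may cycle, but the average payoffs converge to Nash payoffs. Such payoffs can be poor. In the prisoner's dilemma (PD) of Table 1, selfish learners end with 1 each, although 3 each is available.

| | C | D |
|---|---|---|
| **C** | 3/3 | 0/5 |
| **D** | 5/0 | 1/1 |

*Table 1: A prisoner's dilemma.*

Socially-aware IGA (SA-IGA) [2, 3] addresses this problem. Each agent puts a weight on the group's average payoff, and raises that weight when it earns more than the average. The main theorem of [2] (Theorem 3 in the arXiv version) describes three families of equilibria in symmetric 2×2 games and their local stability. It does not determine whether a trajectory approaches any of them. The system is four-dimensional and its projections make it nonsmooth, so the planar analysis of [1] does not apply.

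In this paper we replace that local description with a global one.

- Theorem 1 classifies the limit set of every trajectory in symmetric 2×2 games, apart from one exceptional set of parameters.
- Theorem 2 extends the convergent case to many players and actions.
- Corollaries 1–4 give convergence of average payoffs, an exact convergence criterion, and a global guarantee of cooperation.

Section 2 discusses related works and Section 3 gives the background. Section 4 states and proves the theorems. Section 5 applies them to representative games, and Section 6 concludes.

## 2 Related Works

IGA [1] and its variable-rate version WoLF-IGA [4] have global analyses in 2×2 games, where the state consists of two probabilities. SA-IGA was introduced in [3] and developed in [2], which is the closest work to ours. We know of no earlier global convergence theorem or limit cycle theorem for it.

Later methods also combine individual and collective objectives. D3C [5] learns how to mix rewards. FCGrad [6] projects conflicting gradients, and equalizes returns under a recurrence assumption. These are different update rules, and their results do not cover SA-IGA.

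Several of our tools are classical. Our quadratic Lyapunov functions are of the kind used for primal-dual dynamics [7, 8], whose limit sets are studied in [9]. That theory assumes a concave-convex structure, which SA-IGA lacks. The use of finitely many critical values in Theorem 2 is standard in stochastic approximation [10]. Uniqueness of fixed points of monotone subhomogeneous maps goes back to Krasnosel'skii [11]. The quadrant argument in Section 4.6 comes from [1]. The main new step is to show that SA-IGA has a one-dimensional return map that is monotone and subhomogeneous.

## 3 Background

### 3.1 The SA-IGA algorithm

Let $U_i(\pi)$ be the expected payoff of player $i\in\{1,\dots,N\}$ under the mixed profile $\pi$, and let $S=\frac1N\sum_jU_j$. Player $i$ has an attitude $w_i\in[0,1]$. In continuous time, SA-IGA is

$$\dot\pi_i=\nabla_{\pi_i}\big[(1-w_i)U_i+w_iS\big],\qquad \dot w_i=\varepsilon\,(U_i-S),\tag{1}$$

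with each variable projected onto its domain. Here $\varepsilon>0$ is the ratio of the two learning rates. We call the unprojected right-hand sides *drifts*.

### 3.2 Projected dynamics

Let $K$ be compact and convex, with normal cones $N_K$, and let $g$ be Lipschitz. The projected equation is $\dot X=g(X)-n$, with $n\in N_K(X)$ almost everywhere. From each initial point it has a unique Lipschitz forward solution, whose right derivative is the projection of $g(X)$ onto the tangent cone [12, 13]. Differential relations below hold almost everywhere. We use three standard consequences.

**Monotonicity.** If $n\in N_K(X)$ and $n'\in N_K(X')$, then $(X-X')\cdot(n-n')\ge0$. By Gronwall's inequality, solutions depend continuously on the initial point and on $g$.

**Limit sets.** The limit set $\Omega$ of a trajectory is nonempty, compact and connected. Each of its points lies on a solution in $\Omega$ defined for all real times. A trajectory *converges to a periodic orbit* if $\Omega$ is a single nonconstant periodic orbit.

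**Pinning.** Suppose that, throughout a time interval, some scalar variables of a solution sit at endpoints of their ranges with strictly outward drifts. Then every sufficiently close solution has those variables exactly at the same endpoints at the end of the interval.

## 4 Global Analysis of SA-IGA

### 4.1 Theoretical Modeling

| | action 1 | action 2 |
|---|---|---|
| **action 1** | a/a | b/c |
| **action 2** | c/b | d/d |

*Table 2: A symmetric 2×2 game.*

If $b=c$ in Table 2, the attitudes are constant and SA-IGA is IGA. Otherwise we relabel the actions so that $c>b$, which we assume from now on. Put

$$u=a+d-b-c,\qquad k=\frac{c-b}{2},\qquad w_D=\frac{d-b}{k},\qquad w_C=\frac{c-a}{k}.$$

Note that $w_D-w_C=u/k$. With $p_i$ the probability of action 1, the dynamics on $[0,1]^4$ are

$$\dot p_i=up_{-i}+k(w_i-w_D),\qquad \dot w_i=-\varepsilon k\,(p_i-p_{-i}).\tag{2}$$

This is the system of [2], where a factor $1/2$ is absorbed into $\varepsilon$.

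A state is *synchronized* if $p_1=p_2$ and $w_1=w_2$. Synchronized states form a forward invariant set. On it the attitudes are constant and the common policy solves a scalar autonomous equation, so it converges.

**Lemma 1.** *The mean attitude $\bar w=(w_1+w_2)/2$ converges monotonically to a limit $w_\infty$ between $\bar w(0)$ and $1/2$. If the initial state is not synchronized, then $0<w_\infty<1$.*

*Proof.* The attitude drifts sum to zero. If $\bar w>1/2$, neither attitude is 0, so projection can only lower $\bar w$. If $\bar w<1/2$, it can only raise $\bar w$. This proves the first claim. If $w_\infty\in\{0,1\}$, both attitudes stay at that endpoint for all time. Their opposite drifts must then vanish, so $p_1=p_2$. ∎

We also need one constant. For $\kappa>0$, let $(\varphi,\psi)$ solve

$$\dot\varphi=\varphi+\psi,\qquad\dot\psi=-\kappa\varphi,\qquad(\varphi,\psi)(0)=(0,1).$$

Differentiation gives

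$$\psi^2+\varphi\psi+\kappa\varphi^2=e^t.\tag{3}$$

Let $t_\pi\le\infty$ be the first positive zero of $\varphi$, and let $A=\sup_{[0,t_\pi)}\varphi$. For $\kappa\le1/4$ we have $A=\infty$. For $\kappa>1/4$, put $\nu=\sqrt{\kappa-1/4}$. Then $\varphi=e^{t/2}\sin(\nu t)/\nu$, and

$$A=\kappa^{-1/2}\exp\frac{\pi-\arctan2\nu}{2\nu}.$$

This decreases strictly from $\infty$ to 0, so $A=1$ at a unique value $\kappa^*\approx3.04$. Define

$$\varepsilon^*=\frac{\kappa^*u^2}{2k^2}.$$

We call the parameters *exceptional* if $u<0$, $\min\{-w_D,\,w_C-1\}=0$ and $\varepsilon=\varepsilon^*$ all hold.

### 4.2 The Main Theorem

**Theorem 1.** *Suppose the parameters are not exceptional. Consider any trajectory of (2) whose initial state is not synchronized.*

1. *If $u>0$, it converges to an equilibrium with $p_1=p_2$.*
2. *If $u=0$, so that $w_D=w_C$, it converges to*
   - *an equilibrium with $p=(0,0)$ when $w_\infty<w_D$;*
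   - *an equilibrium with $p=(1,1)$ when $w_\infty>w_D$;*
   - *a synchronized equilibrium or a periodic orbit when $w_\infty=w_D$.*
3. *If $u<0$, and $w_D>0$ or $w_C<1$, it converges to*
   - *an equilibrium with $p=(0,0)$ when $w_\infty\le w_D$;*
   - *an equilibrium with $p=(1,1)$ when $w_\infty\ge w_C$;*
   - *a periodic orbit when $w_D<w_\infty<w_C$. This orbit depends only on the game, $\varepsilon$ and $w_\infty$.*
4. *If $u<0$, $w_D\le0$ and $w_C\ge1$, then $w_\infty=1/2$. The trajectory converges either to an equilibrium with $p_1\ne p_2$ and $\{w_1,w_2\}=\{0,1\}$, or to a periodic orbit. A periodic orbit exists if and only if $\varepsilon>\varepsilon^*$. It is then unique and attracts a neighborhood of itself.*

*All these periodic orbits are invariant under exchanging the players.*

The proof occupies the rest of this section.

### 4.3 Strategic Complements with Many Players and Actions

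Consider $N\ge2$ players with $m$ actions each and payoffs

$$U_i(\pi)=F(\pi_1,\dots,\pi_N)-\ell\cdot\pi_i,$$

where the common benefit $F$ is symmetric and multilinear, and $\ell\in\mathbb R^m$ is a cost vector. We say that the game has *strict complements* if, for every pure choice of the other $N-2$ players, the symmetric matrix $F(\cdot,\cdot,\pi_3,\dots,\pi_N)$ is positive definite on vectors with zero sum. An example is a public goods game whose benefit is strictly convex in the number of contributors.

**Theorem 2.** *In a game with strict complements, every trajectory of (1) converges to an equilibrium at which all players use the same policy.*

*Proof.* With $\beta=1-1/N$, the drifts are

$$\nabla_iF-(1-\beta w_i)\ell\qquad\text{and}\qquad-\varepsilon\,\ell\cdot\Big(\pi_i-\frac1N\sum_j\pi_j\Big).$$

Fix $i\ne j$, and let $M$ be the matrix obtained from $F$ by inserting the policies of the other players. Then $\nabla_iF=M\pi_j$ and $\nabla_jF=M\pi_i$. On zero-sum vectors, $M$ is bounded below by a constant $\eta>0$ independent of the policies. Put

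$$E_{ij}=\tfrac12|\pi_i-\pi_j|^2+\frac{\beta}{2\varepsilon}(w_i-w_j)^2.$$

In $\dot E_{ij}$ the terms containing $\ell$ cancel, and the projection terms are nonpositive by monotonicity. Hence $\dot E_{ij}\le-\eta|\pi_i-\pi_j|^2$. Thus $\pi_i-\pi_j$ is Lipschitz and square integrable, so it tends to 0. Since $E_{ij}$ converges, so does the continuous function $w_i-w_j$.

Let $\bar w$ be the mean attitude. Then $\bar w-\min_iw_i$ has a limit $\lambda$. The mean can increase only when some attitude is 0, and at such times $\bar w=\lambda+o(1)$. If $\bar w$ did not converge, it would cross some closed interval avoiding $\lambda$ upwards infinitely often, which is impossible. So $w$ has a limit $w^*$.

Put $\Phi=F-\sum_i(1-\beta w_i^*)\,\ell\cdot\pi_i$. Let $\mathcal C$ be the set of profiles $(\xi,\dots,\xi)$ at which the projected gradient of $\Phi$ vanishes. The function $\xi\mapsto\Phi(\xi,\dots,\xi)$ has Hessian $N(N-1)M$, so it is strictly convex on the simplex. It therefore has at most one critical point in the relative interior of each face, and $\mathcal C$ is finite.

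Along the trajectory, $\dot\Phi=|\dot\pi|^2+o(1)$. Take a closed interval disjoint from $\Phi(\mathcal C)$. The norm of the projected drift is lower semicontinuous, so $|\dot\pi|$ is bounded away from zero at all late times when $\Phi$ lies in this interval. Hence $\Phi$ eventually cannot cross the interval downwards. It follows that $\Phi$ converges.

On $\Omega$ we now have $0=\dot\Phi=|\dot\pi|^2$, so $\Omega\subset\mathcal C\times\{w^*\}$. Being connected, $\Omega$ is a single point. ∎

Table 2 has this form with $\ell=(c-b,0)$ and $F=\begin{pmatrix}a+c-b&c\\c&d\end{pmatrix}$, and strict complements means $u>0$. Passing from $\pi_i$ to $p_i$ only rescales time and $\varepsilon$. This proves part 1 of Theorem 1.

### 4.4 Reduction of the Case $u\le0$

If $u<0$, put $g=-u$ and $\delta=1$. If $u=0$, put $g=1$ and $\delta=0$. Multiply time by $g$, and set

$$\theta_i=\frac{k(w_i-w_D)}{g}\in[L,H],\qquad\kappa=\frac{2\varepsilon k^2}{g^2},$$

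where $L$ and $H$ correspond to $w_i=0$ and $w_i=1$. The drifts become

$$\dot p_i=\theta_i-\delta p_{-i},\qquad\dot\theta_i=-\tfrac\kappa2(p_i-p_{-i}).$$

The thresholds $w_D$ and $w_C$ correspond to $\theta=0$ and $\theta=\delta$. For $u<0$, the condition $\varepsilon>\varepsilon^*$ means $A<1$. The *reflection* $(p_i,\theta_i)\mapsto(1-p_i,\delta-\theta_i)$ gives a system of the same form and preserves the statement of Theorem 1.

Write

$$s=\frac{p_1+p_2}2,\qquad x=\frac{p_1-p_2}2,\qquad z=\frac{\theta_1-\theta_2}2,\qquad\bar\theta=\frac{\theta_1+\theta_2}2.$$

Exchanging the players negates $x$ and $z$. By Lemma 1, $\bar\theta$ converges monotonically to some $\mu\in(L,H)$. Put $Z=\min\{\mu-L,H-\mu\}>0$. Solutions in $\Omega$ have $\bar\theta\equiv\mu$, so they solve the *reduced system*

$$\dot p_1=\mu+z-\delta p_2,\qquad\dot p_2=\mu-z-\delta p_1,\qquad\dot z=-\kappa x,\tag{4}$$

projected onto $[0,1]^2\times[-Z,Z]$.

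We say that $z$ is *clipped* when it is at $\pm Z$ with strictly outward drift. In $\Omega$, the two attitude projections must cancel. So clipping can occur in $\Omega$ only with the attitudes at opposite endpoints, that is, only if $w_\infty=1/2$.

**Lemma 2.** *If $\mu<0$, or if $\mu=0$ and $\delta=1$, the trajectory converges to an equilibrium with $p=(0,0)$.*

*Proof.* Let $W=\frac12(p_1^2+p_2^2)+z^2/\kappa$. Every projection term in $\dot W$ is nonpositive, so

$$\dot W\le\bar\theta\,(p_1+p_2)-2\delta p_1p_2.$$

If $\mu<0$, then $W$ is eventually nonincreasing and $p_1+p_2$ is integrable. Hence $p\to0$ and $z$ converges.

Now let $\mu=0$ and $\delta=1$, and put $\tau=1+\pi\sqrt{2/\kappa}$. Along any solution of (4), $W$ is nonincreasing. We claim that

$$W(0)>0\ \Longrightarrow\ W(\tau)<W(0).\tag{5}$$

Otherwise, on $[0,\tau]$ we have $p_1p_2=0$, no clipping, and no projection at $p_i=1$. If $p\equiv0$ on $[0,1]$, both drifts $\pm z$ are nonpositive and $W=0$. So we may assume $p_1>0$ at some time in $[0,1]$. While $p_1>0$, we have $p_2=0$, $\dot p_1=z$ and $\dot z=-\kappa p_1/2$. Thus $p_1$ reaches 0 before time $\tau$, with $z<0$. Just before this, the drift $-z-p_1$ of $p_2$ is positive, a contradiction.

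Apply (5) to a solution in $\Omega$ that arrives at a maximizer of $W|_\Omega$ at time $\tau$. This gives $W=0$ on $\Omega$. ∎

**Lemma 3.** *Let $\delta=1$ and $0<\mu\le1/2$. Then $\Omega$ contains no synchronized state, and $\mu\le s\le1/2$ on $\Omega$.*

*Proof.* Let $E=\kappa x^2+z^2$. Suppose $E$ is small and $\bar\theta$ is close to $\mu$. Then both attitudes are interior. If one policy is at an endpoint, the other is near it, and the drift points inward because $0<\mu<1$. So no projection acts, and $\dot E=2\kappa x^2\ge0$.

This shows that $E$ cannot have a first zero, since at such a time $\bar\theta$ would already equal $\mu$. It also shows that $E$ is bounded away from 0 at late times.

On $\Omega$ we have $\dot s\ge\mu-s$ when $s<\mu$, since no policy then equals 1. Likewise $\dot s\le1/2-s$ when $s>1/2$. A solution with a value of $s$ outside $[\mu,1/2]$ would therefore be unbounded in backward time. ∎

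For $\delta=1$, we call the motion *free* when no policy is being projected. In free motion $\dot s=\mu-s$, and

$$\dot x=x+z,\qquad\dot z=-\kappa x,\qquad z\text{ projected onto }[-Z,Z].\tag{6}$$

**Lemma 4.** *The planar system (6) has the following properties.*

1. *A solution that stays away from the origin on a forward or backward half-line is clipped at arbitrarily remote times of that half-line. If it is clipped with $|x|<Z$, it reaches $(0,\pm Z)$ after time $\ln\frac{Z}{Z-|x|}$.*
2. *If $A<1$, the solution from $(0,Z)$ is a periodic orbit $\gamma=-\gamma$, with $\max|x|=ZA$ and with intervals of clipping. If $A=1$, it comes to rest at $(Z,-Z)$. If $A>1$, it reaches $x=Z$ with $z>-Z$.*

*Proof.* Both eigenvalues of the linear system have positive real part. So an unclipped nonzero solution tends to 0 backward, and has unbounded $z$ forward. During clipping, $Z-|x|$ grows like $e^t$. This proves part 1.

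From $(0,Z)$, the solution is $Z(\varphi,\psi)$ until it is clipped. While $x$ increases we have $z>-x$, so no clipping occurs before $x$ reaches $\min\{ZA,Z\}$. This settles $A\ge1$. If $A<1$, then after the peak $\ddot x\le\dot x<0$ until $x=0$. Since $\psi(t_\pi)<-1$ by (3), clipping occurs on the way. The solution arrives at $(0,-Z)$, and symmetry closes the orbit. ∎

### 4.5 Uniqueness of the Limit Cycle

**Lemma 5.** *Let $\delta=1$, $0<\mu\le1/2$ and $Z>\mu$. Then $\Omega$ is a periodic orbit. It is determined by $(\mu,Z,\kappa)$ and is invariant under exchanging the players.*

*Proof.* We work in the forward invariant region $\mu\le s\le1/2$, and describe the half $x\ge0$. The other half is its mirror image. The plan is to follow a solution from the moment it leaves one edge of the policy square to the moment it leaves the next.

**Step 1: slides.** Put $h=z+2s-\mu$. On the edge $p_2=0$, where $x=s$, the drift of $p_2$ is $-h$. The bound $p_1=1$ is met only at the corner $(1,0)$, and a positive drift of $p_1$ there implies $h>0$. So the motion is free except when $x=s$ and $h>0$.

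Call a maximal time interval of this kind a *slide*. During a slide,

$$\dot s=\frac{\mu+z}2,\qquad\dot z=-\kappa s,$$

subject to $s\le1/2$ and $z\ge-Z$. Since $s\ge\mu$ and $Z>\mu$, slides have bounded duration. A slide ends when $h=0$, at a *release state*

$$(x,s,z)=(y,\ y,\ \mu-2y),\qquad\mu\le y\le y_Z:=\frac{\mu+Z}2.$$

While neither constraint acts, a slide conserves $I=(\mu+z)^2+2\kappa s^2$. At release, $I$ equals

$$\Lambda(y):=4(y-\mu)^2+2\kappa y^2,$$

which is strictly increasing for $y\ge\mu$. Define $R\ge\mu$ and $y_c\in[\mu,1/2]$ by $\Lambda(R)=I_{\rm entry}$ and $\Lambda(y_c)=\kappa/2$. Thus $R$ is the release value of the unconstrained slide.

If $\mu+z\ge0$ at entry, the corner is met exactly when $I\ge\kappa/2$. It is then left at $z=-\mu$, with $I=\kappa/2$. If $\mu+z<0$ at entry, $s$ decreases throughout. A clipped slide ends at $y_Z$. Hence

$$y=\begin{cases}\min\{R,y_c,y_Z\}&\text{if }\mu+z\ge0\text{ at entry},\\ \min\{R,y_Z\},\text{ with }R\le s_{\rm entry},&\text{otherwise.}\end{cases}\tag{7}$$

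**Step 2: from release to $x=0$.** Put $\alpha=y-\mu$ and $q=-\dot x$. In free motion from a release state, $q(0)=\alpha$ and $\dot q=q-\dot z\ge q$. The inequality is initially strict if $\alpha=0$. So $(s-x)^{\cdot}=q-\alpha e^{-t}>0$ for $t>0$, and the motion stays free until $x=0$, at a finite time $t_0$. In particular, slides begin only with $h>0$.

At time $t_0$, write

$$s=\sigma(y)=\mu+\alpha e^{-t_0},\qquad z=-v(y),\qquad 0<v(y)\le Z.$$

We claim that

$$\sigma,\ v\ \text{ are nondecreasing, and }\ \frac{\sigma(y)}y,\ \frac{v(y)+\mu}y\ \text{ are nonincreasing.}\tag{8}$$

As a function of position, the speed is $q(x)=\min\{Q(x),Z-x\}$, where

$$\frac{dQ}{dx}=-1-\frac{\kappa x}Q,\qquad Q(y)=\alpha.$$

Positive solutions of this equation do not cross, and their distance shrinks as $x$ decreases.

Let $\tilde y>y$, and mark the corresponding quantities with tildes. Since $\tilde Q(y)\ge\tilde\alpha>\alpha$, we have $\tilde q\ge q$ on $[0,y]$. Hence $\tilde v\ge v$. For $\alpha>0$ we also get

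$$\tilde t_0\le t_0+\frac{\tilde\alpha-\alpha}{\tilde\alpha}\le t_0+\ln\frac{\tilde\alpha}\alpha,$$

so $\tilde\sigma\ge\sigma$. For $\alpha=0$ this is trivial.

Next multiply the motion from $\tilde y$ by $\lambda=y/\tilde y$. The result starts at $y$, has parameters $\lambda\mu$ and $\lambda Z$, and has initial speed $\hat\alpha=y-\lambda\mu>\alpha$. Its speed therefore satisfies $\hat q\le q+\hat\alpha-\alpha$. At $x=0$ this reads $\lambda(\tilde v+\mu)\le v+\mu$.

If $\alpha>0$, then $q\ge\alpha$ gives $\hat q\le(\hat\alpha/\alpha)q$, so $\tilde t_0\ge(\alpha/\hat\alpha)t_0$. By concavity of $1-e^{-t}$,

$$y-\lambda\tilde\sigma=\hat\alpha(1-e^{-\tilde t_0})\ge\alpha(1-e^{-t_0})=y-\sigma.$$

This too is trivial for $\alpha=0$. So (8) holds, and in particular $\sigma$ and $v$ are Lipschitz.

**Step 3: from $x=0$ to the next slide.** Start from $(x,s,z)=(0,\sigma,v)$, with $\mu\le\sigma\le y_Z$ and $0<v\le Z$. Until a projection acts,

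$$x=v\varphi,\qquad z=v\psi,\qquad s=\mu+(\sigma-\mu)e^{-t}.\tag{9}$$

A slide requires $z>\mu-2s\ge-Z$ at entry, and $z$ is nonincreasing while $x>0$. So clipping cannot precede a slide during this excursion.

In (9), $x=s$ means $j(t)=\sigma-\mu$, where $j(t)=e^t(v\varphi(t)-\mu)$. At such a time $j'=e^th$. Once $j\ge0$ and $j'\le0$, we have $\dot x\le\mu-x\le0$. After that $x$ and $\dot x$ both decrease, so $j'<0$ until $t_\pi$. Therefore a slide begins during this excursion if and only if

$$\sigma-\mu<G(v):=\sup_{[0,t_\pi)}j.\tag{10}$$

The function $G$ is nondecreasing, and $G(Z)>0$ if and only if $ZA>\mu$.

For any $\sigma\ge\mu$ satisfying (10), the first contact time $T$ in (9) is a simple root. So the unconstrained release value is a smooth function $R(\sigma,v,\mu)$, homogeneous of degree one.

To differentiate it, write $I=(\mu+z)^2+\frac\kappa2(s+x)^2$. The time derivative of this expression along (9) vanishes when $x=s$, so the variation of $T$ contributes nothing. With $D=\Lambda'(R)/2>0$, and all quantities evaluated at $T$, we obtain

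$$\begin{aligned}DR_\sigma&=\kappa xe^{-T},\\ DR_v&=(\mu+z)\psi+\kappa x\varphi=(z^2+\mu z+\kappa x^2)/v,\\ DR_\mu&=4(R-\mu)+(\mu+z)+\kappa x(1-e^{-T}).\end{aligned}$$

All three are positive. For $R_v$, note that $0<\mu\le x$, and that $z^2+\xi z+\kappa x^2$ is positive both at $\xi=0$ and, by (3), at $\xi=x$. For $R_\mu$, note that $z\ge\mu-2R$, because $z$ decreases during the unconstrained slide.

We need two further facts. The first is

$$\mu+z\ge2x\text{ at time }T\ \Longrightarrow\ R_\mu>R_v.\tag{11}$$

Indeed, $1-\psi(T)=\kappa\int_0^T\varphi$, so the hypothesis gives $D(R_\mu-R_v)\ge\kappa x\,\chi(T)$, where

$$\chi(t)=2\int_0^t\varphi+1-e^{-t}-\varphi(t).$$

We have $\chi(0)=\chi'(0)=0$ and $\chi''+\chi'=(2+\kappa)\varphi>0$ on $(0,t_\pi)$. Hence $\chi(T)>0$.

The second is that, whenever (10) holds and $v\le Z$,

$$R(\sigma,v,\mu)\le\mu+G(Z).\tag{12}$$

To see this for finite $G(Z)$, raise $v$ to $Z$ and then raise $\sigma$ towards $\mu+G(Z)$. This increases $R$. In the limit $h=0$ at contact, so $R$ tends to the contact value of $s$, which is at most $\mu+G(Z)$.

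**Step 4: the return map.** Assume $ZA>\mu$, and put

$$\bar y=\min\{y_c,\ y_Z,\ \mu+G(Z)\},\qquad J=[\mu,\bar y].$$

For $y\in J$, the pair $(\sigma(y),v(y))$ satisfies (10):

- If $v(y)=Z$, then $\sigma(y)-\mu=\alpha e^{-t_0}<G(Z)$.
- If $v(y)<Z$, there was no clipping. Along the linear motion from the mirrored release $(x,z)=(-y,2y-\mu)$, the quantity $\kappa x^2+z^2$ is nondecreasing. So $z\ge2y-\mu$ while $|x|\le y$. Hence $x$ meets $s\le y$ with $h>0$. At that time $\mu+z\ge2y\ge2x$, so (11) applies.

By (7) and (12), the next release occurs on the opposite side, with value

$$f(y)=\min\{\hat R(y),\bar y\},\qquad\hat R(y)=R(\sigma(y),v(y),\mu).$$

In the second case of (7), we use here that $R\le y\le y_c$.

The map $f:J\to J$ is continuous, and it is nondecreasing by (8) and Step 3. Euler's identity gives, for almost every $y$,

$$\hat R-y\hat R'=(\sigma-y\sigma')R_\sigma+(v-yv')R_v+\mu R_\mu.$$

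By (8), $\sigma-y\sigma'\ge0$ and $v-yv'\ge-\mu$. Where $v<Z$, the right side is at least $\mu(R_\mu-R_v)>0$. Where $v=Z$, we have $v'=0$ almost everywhere, and the right side is again positive.

So $f(y)/y$ is strictly decreasing, and $f$ has a unique fixed point $y^*$. The monotone sequences $f^n(\mu)$ and $f^n(\bar y)$ both converge to it. Therefore

$$\bigcap_{n\ge0}f^n(J)=\{y^*\}.\tag{13}$$

**Step 5: identifying $\Omega$.** Take a solution in $\Omega$ defined for all times. Suppose it has no slide before some time. Up to that time, backward boundedness forces $s\equiv\mu$, so $|x|\le\mu<Z$. By Lemmas 3 and 4, it passes through $(x,s,z)=(0,\mu,\pm Z)$ at arbitrarily negative times. Together with Step 2, this shows that every slide in $\Omega$ arises as in Step 3.

If $ZA\le\mu$, then (10) never holds, so there are no slides. Also $A<1$. Hence $\Omega=\{s=\mu,\ (x,z)\in\gamma\}$.

If $ZA>\mu$, each passage through $(0,\mu,\pm Z)$ leads to a slide within a fixed time. So the solution has an infinite sequence of past releases. Their values $y_n$ are at most $\min\{y_Z,\mu+G(Z)\}$, by (7) and (12).

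They are also at most $y_c$. Between slides, $x$ travels at least $\mu$ at bounded speed, which takes at least a fixed time $\tau_0>0$. If $y_n>y_c$, the second case of (7) applies, and

$$y_{n-1}-\mu\ge e^{\tau_0}(y_n-\mu).$$

Iterating backward contradicts $s\le1/2$.

Thus every release value lies in $J$ and has infinitely many predecessors in $J$. By (13), it equals $y^*$. So $\Omega$ is the periodic orbit through the release state $y^*$ and its mirror image. ∎

### 4.6 Completion of the Proof of Theorem 1

**Part 2.** Lemma 2 and reflection settle $\mu\ne0$. Let $\mu=0$. By monotonicity, $E=\kappa x^2+z^2$ is nonincreasing along the trajectory. Write its limit as $\kappa X^2$ with $X\ge0$. If $X=0$, then $\Omega$ consists of synchronized equilibria.

Suppose $X>0$. A projection acting while $x\ne0$ would decrease $E$, which is constant on $\Omega$. When $x=0$, the two equal policies have opposite nonzero drifts and at least one can move, so such times form a null set. Hence solutions in $\Omega$ satisfy

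$$\dot x=z,\qquad\dot z=-\kappa x,\qquad\dot s=0.$$

They are ellipses with $\max|x|=X$.

In both cases $\limsup s\le1-X$, and it remains to prove that $s$ converges. Since $\bar\theta$ is monotone, we may assume $\bar\theta\ge0$ by reflection. Then $s$ can decrease only when some $p_i=1$, and at such times $s=1-|x|\ge1-X-o(1)$. So $s$ eventually cannot cross downwards any closed interval below $1-X$. Hence it converges.

**Parts 3 and 4.** Now $\delta=1$. Lemma 2 and reflection settle $\mu\notin(0,1)$, and we may assume $0<\mu\le1/2$. The hypothesis of part 4 says $[L,H]\subset[0,1]$, which implies $Z\le\mu$.

Conversely, suppose $Z\le\mu$. In the reduced system, $\theta_i=\mu\pm z$ then lies in $[0,1]$, and

$$|x|\text{ is nondecreasing on }\{|x|\ge Z\}.\tag{14}$$

Indeed, let $x\ge Z$. In free motion $\dot x=x+z\ge0$. If $p_2$ is held at 0, the drift of $p_1$ is $\theta_1\ge0$. If $p_1$ is held at 1, the drift of $p_2$ is $\theta_2-1\le0$.

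A solution in $\Omega$ either reaches $|x|\ge Z$ or stays in $|x|<Z\le s$, where the motion is free. By (14) or Lemma 4, it is clipped during some time interval. Hence $w_\infty=1/2$ and $[L,H]=[\mu-Z,\mu+Z]\subset[0,1]$.

In part 3 we therefore have $Z>\mu$, and Lemma 5 finishes the proof.

In part 4, pinning shows that the original trajectory is clipped, with its attitudes at opposite endpoints, at arbitrarily late times. From the first such time, $\bar w=1/2$ and the trajectory solves (4) exactly. There are two alternatives.

*(a) After one such time, $x$ never vanishes.* Say $x>0$. Then $\theta=(L,H)$ forever, and the policy drifts are $L-p_2$ and $H-p_1$. The quadrants

$$\{p_1\ge H,\ p_2\le L\}\qquad\text{and}\qquad\{p_1\le H,\ p_2\ge L\}$$

are forward invariant, by Gronwall's inequality for the squared distance to each. A trajectory that enters neither stays in one of the other two quadrants. In every quadrant both policies are monotone, so they converge. The limit has $p_1\ne p_2$, since $0\le L<H\le1$ excludes a rest point on the diagonal.

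*(b) The trajectory passes through $(x,z)=(0,\pm Z)$ at arbitrarily late times.* By (14), it never has $|x|\ge Z$ once it solves (4).

Suppose $A>1$. Up to exchanging the players, $\Omega$ contains a point with $(x,z)=(0,Z)$. Its solution reaches $x=Z$ freely, with $z>-Z$. If $Z<1/2$, then $x$ goes on to exceed $Z$, because both $x+z$ and $(\mu+z)/2$ are positive. If $Z=1/2$, the solution is at $p=(1,0)$ with both policy drifts strictly outward. By continuous dependence or pinning, the original trajectory reaches $|x|\ge Z$ at late times, a contradiction.

So $A\le1$. Then $ZA<\mu$, since equality would mean $A=1$ and $L=0$, which is the exceptional case. By Lemma 3, at a late passage we have $ZA<s<1-ZA$. From then on the motion is free and is described by Lemma 4. The case $A=1$ contradicts (b). Hence $A<1$, $(x,z)$ follows $\gamma$, and $s\to\mu$.

Finally, if $A<1$, then $\{\bar w=1/2,\ s=\mu,\ (x,z)\in\gamma\}$ is a periodic orbit of (2) with interior policies. By pinning, each nearby trajectory attains $\bar w=1/2$ and then passes through $(x,z)=(0,\pm Z)$ with $s$ near $\mu$. So it converges to this orbit. ∎

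## 5 Consequences for Representative Games

### 5.1 Payoffs and Convergence

The first consequence is an analogue for SA-IGA of the average payoff theorem of [1].

**Corollary 1.** *For non-exceptional parameters, both players' time-averaged payoffs converge from every initial state. The two limits are equal, except when the trajectory converges to an asymmetric equilibrium in part 4 of Theorem 1.*

*Proof.* For an equilibrium limit, use $U_1-U_2=-2k(p_1-p_2)$. For a periodic limit, every late time window of one period is uniformly close to a full turn of the orbit. So the averages converge to those of the orbit, which are equal by symmetry. ∎

**Corollary 2.** *For non-exceptional parameters, every trajectory converges to an equilibrium if and only if one of the following holds:*

1. *$u>0$;*
2. *$w_C\le0$ or $w_D\ge1$;*
3. *$w_D\le0$, $w_C\ge1$ and $\varepsilon\le\varepsilon^*$.*

*If none holds and $u<0$, a nonempty open set of initial states converges to periodic orbits.*

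*Proof.* Sufficiency follows from Theorem 1 and $0<w_\infty<1$. Suppose none of the conditions holds. Then $u\le0$. Either part 4 applies with $\varepsilon>\varepsilon^*$, and we are done, or one threshold lies in $(0,1)$. By reflection we may assume $L<0<H$.

If $u=0$, small ellipses with $\bar\theta=0$ and $s=1/2$ are periodic orbits.

If $u<0$, consider (4) with $Z=\frac12\min\{-L,H\}$, and fix $\eta>0$ with $2\kappa\eta<Z^2$. For $\mu=0$, (5) and compactness show that the time-$\tau$ map sends $\{W\le\eta\}$ into a strictly smaller sublevel set. By continuous dependence, for all small $\mu>0$ it sends $\{W\le\eta\}$ into itself, with $W\le2\eta$ at intermediate times.

These solutions are never clipped, so they solve the full system with constant $\bar\theta=\mu\in(0,1)$. By part 3, all non-synchronized states with $W<\eta$ and small $\bar\theta>0$ converge to periodic orbits. They form a nonempty open set. ∎

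**Corollary 3.** *If $\min\{\bar w(0),1/2\}>\max\{w_D,w_C\}$, then $p\to(1,1)$ from every initial policy pair and for every $\varepsilon$.*

*Proof.* Lemma 1 gives $w_\infty>\max\{w_D,w_C\}$. For non-synchronized states with $u\le0$, apply parts 2 and 3. In the remaining cases the limit is an equilibrium with $p_1=p_2=p$. Its mean policy drift is $k\,[w_\infty-(1-p)w_D-pw_C]>0$, which forces $p=1$. ∎

### 5.2 The Coordination Game and the Prisoner's Dilemma

**Corollary 4.** *In a symmetric coordination game ($a>c$, $d>b$), every trajectory converges to an equilibrium. In a prisoner's dilemma ($c>a>d>b$), for each $\varepsilon>0$, this holds if and only if $a+d>b+c$.*

*Proof.* A coordination game has $u>0$. A prisoner's dilemma has $w_D,w_C>0$, so its parameters are not exceptional. If $u\le0$, then $b+c\ge a+d>2d$, so $w_D<1$. Now apply Corollary 2. ∎

The game of Table 1, which is the running example of [2], has $u=-1$, $w_D=0.4$ and $w_C=0.8$. By Lemma 1, a mean attitude starting in $(0.4,0.8)$ has its limit in that interval. Such states fill $1-0.32-0.08=0.6$ of the volume of $[0,1]^4$, and synchronized states have volume zero. So **at least 60% of all initial states converge to a limit cycle, for every $\varepsilon$**.

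On these cycles $S=1+3s-s^2+x^2$ with $0<s<1$. Each player's average payoff is therefore strictly between 1 and 3. Intuitively, the agents take turns: the more cooperative one earns less and becomes selfish, while the other becomes generous.

It is suggested in [2] that sufficiently high initial attitudes always lead to mutual cooperation. This can fail even when both attitudes start at 1. In Table 1, take $p=(1,0)$, $w=(1,1)$ and $\varepsilon\ge3$. From (2), $\dot p_1\ge-2$ and $\dot p_2\le3/2$, so $p_1-p_2\ge1-7t/2$. Up to time $2/7$, the attitude $w_2$ stays at 1, while the total downward drift of $w_1$ is at least $5\varepsilon/14>1$. Thus $w_\infty=1/2$, and the trajectory converges to a cycle. Corollary 3 gives a condition under which the suggestion is correct.

## 6 Conclusion

We have replaced the local equilibrium analysis of SA-IGA in symmetric 2×2 games with a classification of its limit sets and an exact convergence criterion. Strict complements force convergence, also with many players and actions. Substitutes can produce robust cycles in which the agents alternate roles and earn equal average payoffs.

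Our results concern continuous-time self-play. We have not treated the exceptional parameters of Section 4.1, asymmetric games, or the sampled algorithm SA-PGA of [2]. These are natural directions for further work.
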